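# Learning Bellman Complete Representations without Double Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a linear Bellman complete representation can be learned from offline data when we know only that a class $\Phi$ of $d$-dimensional feature maps contains one. Under stochastic transitions, the existing guarantee also needs a helper class that predicts the expected next feature of every candidate, including the wrong ones. We remove the helper class and determine the optimal rate. With $N$ transitions and one-step coverage, the best achievable completeness error is $N^{-1/(2d)}$, up to logarithms and a polynomial prefactor. The lower bound holds with two candidates, on-policy data, and outputs of any fixed dimension. We then show that this curse of dimensionality disappears if the complete representation is also complete backward in time. This condition holds for reversible chains, low-rank dynamics, and finite systems observed through stationary exogenous distractors. Under it, the optimal rate is $N^{-1/4}$ for every $d\ge2$. Least squares policy evaluation on the learned features then recovers the Q-function at rate $N^{-1/2}$ with polynomial constants. Without backward completeness, policy evaluation can need exponentially many samples.

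## 1 Introduction

A representation is *linear Bellman complete* (BC) if the Bellman backup of a linear function of the features is again linear. Together with feature coverage, this property makes offline policy evaluation (OPE) a sequence of well-behaved linear regressions. Such features are rarely given, so one would like to learn them.

Chang et al. (2022) proposed BCRL for this purpose. It searches a class $\Phi$ for features that linearly predict the reward and their own expected next value. Under stochastic transitions, a single observed successor does not separate prediction error from transition noise. This is the double sampling problem. BCRL resolves it with a helper class $\mathcal G$ that contains the expected next feature of *every* $\phi\in\Phi$.

This assumption is much stronger than the existence of one good representation. Suppose a camera sees a robot in front of a busy street. One candidate encodes the robot, and others encode the traffic. The helper class must then predict the traffic, which is what the representation was supposed to let us ignore.

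We determine what can be learned without a helper class. Our algorithms test the candidates against one another, then trim a surviving candidate to a subspace that all survivors nearly share. The table summarizes the results. The upper bounds depend on $|\Phi|$ only through $\log|\Phi|$.

| Assumption | Completeness error | Samples for OPE |
|---|---|---|
| Some $\phi\in\Phi$ is BC, and a helper class is given (Chang et al., 2022) | $N^{-1/2}$ | polynomial |
| Some $\phi\in\Phi$ is BC | $N^{-1/(2d)}$, optimal (Theorems 4.2, 5.1) | exponential in $d$ in the worst case (Proposition 5.2) |
| Some $\phi\in\Phi$ is BC forward and backward | $N^{-1/4}$, optimal (Theorems 4.3, 5.1) | polynomial (Theorem 4.5) |

The last two rows differ for a geometric reason. Under forward completeness alone, two candidates can agree on the reward and drift apart by a large factor with each backup. Under completeness in both directions, the operator measuring their disagreement nearly commutes with the dynamics. Its spectral subspaces are then nearly invariant, so we can discard all disputed directions in one step.

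### 1.1 Related Work

**Representation learning in offline RL.** The closest work is Chang et al. (2022), whose problem and realizability assumption we adopt. Their variance correction goes back to Antos et al. (2008) and Chen and Jiang (2019). The same obstacle arises when learning invariant subspaces of stochastic Koopman operators, where Colbrook et al. (2024) use several successors of one state. Krylov spaces generated by the reward were proposed as features by Petrik (2007) and Parr et al. (2007). Our forward-only algorithm builds one by the iteration of Arnoldi (1951).

**Offline RL without completeness.** Foster et al. (2022) and Jia et al. (2024) show that value realizability and concentrability do not suffice for OPE. Both of our lower bounds use their device of hiding a random labeling in a large state space. Pairwise comparison of candidates is the idea behind the tournament of Xie and Jiang (2021); van der Laan et al. (2026) develop tournaments for OPE. Uehara et al. (2020) and Huang and Jiang (2022) avoid double sampling with test functions and realizable dual variables. These works estimate values or weights, and do not output a Bellman complete representation.

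**Representation learning in online RL.** When BC features are given, efficient exploration is possible under boundedness assumptions (Golowich and Moitra, 2024; Fan, 2026). Unknown features can be learned in low-rank MDPs (Agarwal et al., 2020; Modi et al., 2024), where the feature class itself supplies a helper class. That is no longer true under exogenous noise (Efroni et al., 2022), a setting that Mhammedi et al. (2024) handle with resets. Combining forward and backward information is an established idea (Misra et al., 2020; Allen et al., 2021; Tang et al., 2023). We show that it separates polynomial from exponential sample complexity for learning BC features.

## 2 Preliminaries

Consider an MDP with discount factor $\gamma\in(0,1)$, reward function $|r|\le1$, and target policy $\pi_e$. Write $x=(s,a)$. Let $P$ be the kernel that draws the next state $s'$ and then an action $a'\sim\pi_e(s')$. We write $Pf(x)=\mathbb E[f(x')\mid x]$ and $Q^{\pi_e}=\sum_{k\ge0}\gamma^kP^kr$.

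The data are $N$ i.i.d. triples $(x_i,r(x_i),x_i')$ with $x_i\sim\nu$ and $x_i'\sim P(x_i,\cdot)$. The learner can draw the action in $x_i'$ itself. The distribution $\nu$ is unknown.

**Assumption 2.1 (One-step coverage).** The law of $x_i'$ is at most $L\nu$, for some $L\ge1$.

Stationary on-policy data have $L=1$. If $\nu$ is the discounted occupancy of a policy $\pi_b$ with $\pi_e\le A\pi_b$, we may take $L=A/\gamma$. By Jensen's inequality, $P$ is an operator on $L_2(\nu)$ of norm at most $\sqrt L$. We denote its adjoint by $P^*$.

The class $\Phi$ is a finite set of maps into $\mathbb R^d$ with $\|\phi(x)\|_2\le1$. Let $V_\phi=\{w^\top\phi:w\in\mathbb R^d\}$. Let $\Sigma(\phi)=\mathbb E_\nu[\phi\phi^\top]$, and let $\widehat\Sigma(\phi)$ be its empirical version.

**Notation.** For functions, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L_2(\nu)$. The empirical counterparts of $\langle g,f\rangle$ and $\langle g,Pf\rangle$ are
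$$\langle g,f\rangle_N=\frac1N\sum_i g(x_i)f(x_i),\qquad [g,f]_N=\frac1N\sum_i g(x_i)f(x_i'),$$
and $\|f\|_N^2=\langle f,f\rangle_N$. With $\beta$ from Assumption 4.1 and failure probability $\delta$, set
$$K=\frac{2dL}{\beta},\qquad \eta=\sqrt{\frac{\log(2N|\Phi|/\delta)}{N}}.$$
We write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$. In particular, $c$ does not depend on $d$.

## 3 Linear Bellman Completeness

Rescaling a feature can make its prediction error arbitrarily small. We therefore measure completeness on the span of the features.

**Definition 3.1 (Completeness error).** For a finite-dimensional subspace $U\subset L_2(\nu)$,
$$\operatorname{err}(U)=\max\Big\{\operatorname{dist}(r,U),\ \sup_{f\in U,\ \|f\|\le1}\operatorname{dist}(Pf,U)\Big\}.$$

Chang et al. (2022) exclude rescaling by also requiring coverage. They call $\psi$ *$\varepsilon$-approximately linear BC with radius $W$* if, for every $\|w_1\|_2\le W$, some $\|w_2\|_2\le W$ satisfies
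$$\|w_2^\top\psi-r-\gamma P(w_1^\top\psi)\|\le\varepsilon .$$
Their two requirements together imply ours.

**Proposition 3.2.** If $\psi$ is $\varepsilon$-approximately linear BC with radius $W$ and $\Sigma(\psi)\succeq\lambda I$, then
$$\operatorname{err}(V_\psi)\le\varepsilon\max\{1,\,1/(\gamma W\sqrt\lambda)\}.$$

Our lower bound therefore applies to their objective. Corollary 4.4 transfers our upper bounds to it as well.

**Definition 3.3 (Two-sided completeness).** A subspace $V$ is *complete* if $r\in V$ and $PV\subset V$. It is *two-sided complete* if, in addition, $P^*V\subset V$.

For stationary data, $P^*g(x')=\mathbb E[g(x)\mid x']$. The extra condition then says that the features linearly predict their own previous value. It concerns only the true representation, and it introduces no second function class.

**Proposition 3.4.** Each of the following spaces is two-sided complete.

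1. *Reversible chains.* Any complete $V$, if $P$ is reversible with respect to $\nu$.
2. *Low-rank dynamics.* The span of the coordinates of $\phi$ and $\mu$, if these are bounded, $P(x,dx')=\phi(x)^\top\mu(x')\,\nu(dx')$, and $r\in V_\phi$.
3. *Exogenous distractors.* The space of all functions of $(y,a)$ in the following model with finitely many actions. The state is emitted from, and determines, a pair $(y,\xi)$. The finite component $y$ is controlled, while $\xi$ follows an independent Markov chain. The reward, $\pi_e$ and the logging policy depend on the state only through $y$. Under $\nu$, the variable $\xi$ has a stationary law and is independent of $y$.

The third example places no restriction on the size or mixing time of the distractor.

## 4 Representation Learning

We keep the realizability assumption of Chang et al. (2022) and drop their helper class.

**Assumption 4.1.** Some $\phi^\star\in\Phi$ has a complete span $V^\star=V_{\phi^\star}$ and satisfies $\Sigma(\phi^\star)\succeq\beta I$, where $\beta>0$.

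### 4.1 Algorithm

When $\widehat\Sigma(\phi)$ is invertible, let $\Pi_\phi$ be the projection onto $V_\phi$ in $\langle\cdot,\cdot\rangle_N$. Let $M_\phi:V_\phi\to V_\phi$ be the least squares backup, defined by
$$\langle g,M_\phi f\rangle_N=[g,f]_N\quad\text{for all }g\in V_\phi.$$
Let $M_\phi^\dagger$ be its adjoint in $\langle\cdot,\cdot\rangle_N$.

**Testing.** We cannot measure the norm of the residual $Pf-M_\phi f$, but we can measure its correlation with other candidates. The *forward test* for $\phi$ requires
$$\big|[g,f]_N-\langle g,M_\phi f\rangle_N\big|\le K^{c_0}\eta\,\|f\|_N\sqrt{\|g\|_N^2+\eta^2\|w\|_2^2}\tag{F}$$
for all $f\in V_\phi$, all $\phi'\in\Phi$ and all $g=w^\top(\phi,\phi')$ with $w\in\mathbb R^{2d}$. The *backward test* requires
$$\big|[f,g]_N-\langle M_\phi^\dagger f,g\rangle_N\big|\le K^{c_0}\eta\,\|f\|_N\sqrt{\|g\|_N^2+\eta^2\|w\|_2^2}\tag{B}$$
for the same $f$ and $g$. The absolute constant $c_0$ is fixed in Lemma A.2. For each pair $(\phi,\phi')$, each test bounds the spectral norm of one $2d\times d$ matrix.

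**Trimming.** A candidate can pass both tests and still be far from complete, because its residual may be orthogonal to every candidate. The tests do certify functions that lie close to $V^\star$. We therefore keep only directions that are close to every survivor, since $\phi^\star$ is among the survivors.

---

**Algorithm 1: Test and Trim**

**Input:** the class $\Phi$, the data, $\beta$, $L$, $\delta$, a threshold $\tau$, and a mode (forward or two-sided).

1. Call $\phi$ a *survivor* if $\widehat\Sigma(\phi)\succeq\frac\beta2I$, some function in $V_\phi$ fits all observed rewards, and $\phi$ passes (F). In two-sided mode, also require (B). If there is no survivor, return $\{0\}$.
2. Pick any survivor $\phi_0$. Put $V=V_{\phi_0}$ and $M=M_{\phi_0}$, and let $\hat r\in V$ fit the rewards. Equip $V$ with $\langle\cdot,\cdot\rangle_N$.
3. *Forward mode.* If $\hat r=0$, return $\{0\}$. Otherwise set $q_1=\hat r/\|\hat r\|_N$. For $k=1,2,\dots$, let $v_k$ be the component of $Mq_k$ orthogonal to $q_1,\dots,q_k$.
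   - If $\|v_k\|_N\le\tau$, return $U=\operatorname{span}(q_1,\dots,q_k)$.
   - Otherwise set $q_{k+1}=v_k/\|v_k\|_N$.
4. *Two-sided mode.* For each survivor $\phi$, let $B_\phi$ be the self-adjoint operator on $V$ with $\langle f,B_\phi f\rangle_N=\|f-\Pi_\phi f\|_N^2$.
   - Choose a distribution $p$ on the survivors that maximizes $\log\det B$, where $B=\eta^2I+\sum_\phi p_\phi B_\phi$. Put $D=B^{1/2}$.
   - Choose $\theta\in[\tau,2\tau]$ so that $D$ has no eigenvalue in $(\theta,\theta+\frac{\tau}{d+1}]$.
   - Return the span $U$ of the eigenvectors of $D$ with eigenvalue at most $\theta$.

---

The cut $\theta$ exists because $D$ has only $d$ eigenvalues. The choice of $p$ is a D-optimal design (Kiefer and Wolfowitz, 1960) over the candidates.

Let $M_U$ be the compression of $M$ to $U$, which equals the least squares backup on $U$. Least squares policy evaluation (LSPE) on $U$ is the iteration $Q_{k+1}=\hat r+\gamma M_UQ_k$ from $Q_0=0$, run on the same data.

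### 4.2 Sample Complexity Analysis

Assumptions 2.1 and 4.1 are in force throughout this section, and $c_1,c_2$ are absolute constants. Our first result shows that these assumptions alone make a BC representation learnable, at a rate independent of the number of states.

**Theorem 4.2.** In forward mode with $\tau=K^{c_1}\eta^{1/d}$, with probability at least $1-\delta$,
$$\operatorname{err}(U)\lesssim\left(\frac{\log(2N|\Phi|/\delta)}{N}\right)^{1/(2d)}.$$

Two-sided completeness removes the dimension from the exponent.

**Theorem 4.3.** Suppose $V^\star$ is two-sided complete. In two-sided mode with $\tau=\sqrt\eta$, with probability at least $1-\delta$,
$$\operatorname{err}(U)\lesssim\left(\frac{\log(2N|\Phi|/\delta)}{N}\right)^{1/4}.$$

Neither theorem assumes a spectral gap or any separation between candidates.

*Proof sketch.* The forward test shows that $Mf\approx Pf$ whenever $f\in V$ is close to $V^\star$. It thus suffices to find a nearly $M$-invariant subspace close to $V^\star$.

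In forward mode, each of at most $d-1$ normalizations multiplies the distance to $V^\star$ by about $1/\tau$. The total error is about $\tau+\eta/\tau^{d-1}$.

In two-sided mode, the tests give $\|DM-MD\|\lesssim\eta$. A spectral cut of $D$ at level $\tau$ is then invariant up to $\eta/\tau$, and the design places it within about $\tau$ of every survivor. The total error is about $\tau+\eta/\tau$. The full proofs are in Appendix C. ∎

The output also meets the objective of BCRL.

**Corollary 4.4.** Let $\varepsilon=\eta^{1/d}$ in the setting of Theorem 4.2, or $\varepsilon=\sqrt\eta$ in that of Theorem 4.3. Suppose $\varepsilon\le(1-\gamma)K^{-c_2}$. With probability at least $1-\delta$, a nonzero output $U$ has a basis $\psi$, computable from the data, such that:

1. $\|\psi(x)\|_2\le1$ and $\lambda_{\min}(\Sigma(\psi))\gtrsim1-\gamma$;
2. $\psi$ is $\varepsilon'$-approximately linear BC with radius $W$, where $W\lesssim(1-\gamma)^{-3/2}$ and $\varepsilon'\lesssim\varepsilon(1-\gamma)^{-3/2}$.

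Policy evaluation needs accuracy for only one function. A threshold independent of $N$ then gives the parametric rate.

**Theorem 4.5 (End-to-end guarantee).** Suppose $V^\star$ is two-sided complete. Run two-sided mode with $\tau=(1-\gamma)K^{-c_2}$, and assume $\eta\le\tau^2$. With probability at least $1-\delta$, LSPE on $U$ converges geometrically to a function $\widehat Q$ with
$$\|\widehat Q-Q^{\pi_e}\|\lesssim\frac1{(1-\gamma)^3}\sqrt{\frac{\log(2N|\Phi|/\delta)}{N}}.$$
On this event, for every initial state-action distribution $p_0\ll\nu$,
$$\big|\mathbb E_{p_0}\widehat Q-\mathbb E_{p_0}Q^{\pi_e}\big|\le\Big\|\frac{dp_0}{d\nu}\Big\|\,\|\widehat Q-Q^{\pi_e}\|.$$

**Comparison to BCRL.** The end-to-end bound of Chang et al. (2022) depends on $\log|\mathcal G|$ and on the density ratio of the entire occupancy of $\pi_e$. Theorem 4.5 involves neither. It asks instead for backward completeness, one-step coverage, and coverage of the initial distribution. The two sets of assumptions are incomparable. In the distractor model of Proposition 3.4, ours requires no model of the distractor.

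## 5 Lower Bounds

The next theorem shows that both exponents in Theorems 4.2 and 4.3 are optimal. The learner may output any subspace, not only a subspace of a candidate. Some limit on its dimension is necessary, because the space of all functions is complete.

**Theorem 5.1.** Fix $d\ge2$ and $N,k\ge1$. There is a family of finite one-action MDPs, with a common known $\nu$, reward, and class $\Phi$ of size two, with the following properties.

1. Every member satisfies Assumptions 2.1 and 4.1 with $L=1$ and $\beta=1/(4d)$.
2. Every algorithm that sees $N$ transitions and outputs a subspace $U$ of dimension at most $k$ has, on some member and with probability at least $1/3$,
$$\operatorname{err}(U)>\frac{N^{-1/(2d)}}{576\,d^7}.$$

There is also such a family in which $V^\star$ is two-sided complete and the lower bound is $cN^{-1/4}$, for an absolute constant $c>0$. Both statements remain true if the data form one stationary trajectory.

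Under Assumption 4.1 alone, error $\varepsilon$ therefore requires $(576\,d^7\varepsilon)^{-2d}$ samples. This is at least $4^d$ already at an accuracy that is inverse polynomial in $d$.

*Proof sketch.* The backups of the reward run along a chain of $d$ functions, and each link has weight proportional to a small number $t$. The two candidates deviate from this chain in opposite directions, by $t^{d-j}$ at position $j\ge1$. The data distinguish them only through a term of size $t^d$. At the end of the chain they differ by order $t$, and any deviation from the true candidate backs up to an unlearnable random function. We show that a nearly complete subspace must follow the chain to its end, and so must identify the true candidate. Taking $t\approx N^{-1/(2d)}$ makes this impossible. See Appendix D. ∎

Policy evaluation is easy in that example, because the data are on-policy. Off-policy, evaluation itself is hard under Assumption 4.1 alone. The next result adds a delay line to the planted-subset construction of Foster et al. (2022). Jia et al. (2024) prove a related exponential bound under value realizability.

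**Proposition 5.2.** Let $d\ge3$ and $\gamma=1-1/d$. There is a family satisfying Assumptions 2.1 and 4.1 with $|\Phi|=2$, $L=3$ and $\beta=1/(9(d+1))$, in which the discounted occupancy of $\pi_e$ is at most $3(d+1)\nu$. With $N\le2^{d-3}$ samples, every estimator of the policy value has error greater than $1/9$, with probability at least $1/3$, on some member.

## 6 Conclusion

The existence of a Bellman complete representation in the class suffices for learning one, but the optimal rate is $N^{-1/(2d)}$. If that representation is also complete backward in time, the optimal rate becomes $N^{-1/4}$ and policy evaluation has polynomial sample complexity.

Our results have three limitations. The tests range over all pairs of candidates, so we make no claim of oracle efficiency. The lower bounds do not track the dependence on $\log|\Phi|$. Finally, we treat offline data and a fixed target policy; completeness under the optimality operator and online exploration are not covered.

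# Appendices

## A Technical Lemmas

Every subspace has $\operatorname{err}(U)\le\sqrt L$. In proving Theorems 4.2 and 4.3 we may therefore assume $\eta\le K^{-c}$ for a large absolute constant $c$. In Corollary 4.4 and Theorem 4.5 this follows from the hypotheses when $c_2$ is large. Assumption 2.1 ensures that $P$ respects $\nu$-null sets, and we always represent an element of $V^\star$ by a linear function of $\phi^\star$.

**Lemma A.1 (Concentration).** With probability at least $1-\delta$, the following holds for all $\phi,\phi',\phi''\in\Phi$, all $g=w^\top(\phi,\phi')$ and all $f=v^\top\phi''$ with $\|w\|_2,\|v\|_2\le1$. Each of
$$\langle g,f\rangle_N-\langle g,f\rangle,\quad [g,f]_N-\langle g,Pf\rangle,\quad [f,g]_N-\langle f,Pg\rangle,\quad \|g\|_N^2-\|g\|^2$$
has absolute value $\lesssim\eta(\|g\|+\eta)$. Consequently,
$$\|g\|\lesssim\|g\|_N+\eta,\qquad\|g\|_N\lesssim\|g\|+\eta,\qquad\|\widehat\Sigma(\phi)-\Sigma(\phi)\|_2\lesssim\eta.\tag{1}$$

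*Proof.* Fix $f$ and $g$. Each expression is the deviation of an average of i.i.d. variables that are bounded by $2$ and have second moment at most $2L\|g\|^2$. By Bernstein's inequality, it is $O(\|g\|\sqrt{L\ell/N}+\ell/N)$ with probability at least $1-2e^{-\ell}$.

Take a union bound over the triples of candidates and over $1/N$-nets for $w$ and $v$. There are at most $|\Phi|^3(3N)^{3d}$ choices, so $\ell=O(dN\eta^2)$ suffices. Passing from the nets to all $w,v$ changes each expression, and $\|g\|$, by $O(1/N)=O(\eta^2)$. The bounds in (1) follow from the fourth expression. ∎

We work on this event throughout Appendices A and C. By (1), $\widehat\Sigma(\phi^\star)\succeq\frac\beta2I$, and every survivor has $\Sigma(\phi)\succeq\frac\beta4I$. On each of their spans, the coefficient norm, the supremum norm, $\|\cdot\|$ and $\|\cdot\|_N$ are therefore equivalent up to $\lesssim$. In particular $\|M_\phi\|\lesssim1$, because $|[g,f]_N|\le\|g\|_N\|f\|_\infty$.

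We apply Lemma A.1 and the tests to functions whose coefficient vectors have norm $\lesssim1$. By homogeneity, this changes only the hidden constants.

**Lemma A.2 (The truth survives).** If $c_0$ is a large enough absolute constant, $\phi^\star$ is a survivor in forward mode. If $V^\star$ is two-sided complete, it is also a survivor in two-sided mode.

*Proof.* The covariance condition was just checked, and $r\in V^\star$ fits the rewards almost surely.

Let $f\in V^\star$ with $\|f\|_N\le1$, and let $g=w^\top(\phi^\star,\phi')$ with $\|w\|_2=1$. Then $Pf\in V^\star$ and $\|Pf\|\lesssim1$. Lemma A.1 gives
$$\big|[g,f]_N-\langle g,Pf\rangle_N\big|\lesssim\eta(\|g\|_N+\eta).$$
For $g\in V^\star$, the left side equals $|\langle g,M_{\phi^\star}f-Pf\rangle_N|$. Hence $\|M_{\phi^\star}f-Pf\|_N\lesssim\eta$. For general $g$, Cauchy–Schwarz lets us replace $Pf$ by $M_{\phi^\star}f$ in the display. This proves (F).

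If $P^*f\in V^\star$, Lemma A.1 likewise gives $|[f,g]_N-\langle P^*f,g\rangle_N|\lesssim\eta(\|g\|_N+\eta)$. The same two steps prove (B). ∎

For $f\in V$, define the seminorm $\Delta(f)=\|f-\Pi_{\phi^\star}f\|_N$.

**Lemma A.3 (Closeness to $V^\star$ certifies the backup).** For every $f\in V$,
$$\operatorname{dist}(f,V^\star)+\|Pf-Mf\|+\Delta(Mf)\lesssim\Delta(f)+\eta\|f\|_N .$$
Moreover, $\Delta(\hat r)=0$ and $\|\hat r-r\|\lesssim\eta$.

*Proof.* Normalize so that $\|f\|_N=1$. Put $f^\star=\Pi_{\phi^\star}f$ and $a=f-f^\star$. By (1), $\|a\|\lesssim\Delta(f)+\eta$, which bounds the first term.

The function $g=Pf^\star-Mf$ lies in $V^\star+V$ and has coefficients of norm $\lesssim1$. It is thus one of the test functions in (F) for $\phi_0$. Combining (F) with Lemma A.1 gives
$$|\langle g,Pf-Mf\rangle|\lesssim\eta(\|g\|+\eta).$$
Since $Pf-Mf=g+Pa$, it follows that
$$\|g\|^2\lesssim\eta(\|g\|+\eta)+\|g\|\,\|a\|.$$
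Hence $\|g\|\lesssim\Delta(f)+\eta$. The remaining two terms are bounded by $\|Pf-Mf\|\le\|g\|+\sqrt L\|a\|$ and $\Delta(Mf)\le\|g\|_N\lesssim\|g\|+\eta$.

Finally, $\hat r-r$ vanishes on the sample and has coefficients of norm $\lesssim1$. The last claims follow from this and (1). ∎

## B Proofs for Linear Bellman Completeness

*Proof of Proposition 3.2.* Taking $w_1=0$ gives $\operatorname{dist}(r,V_\psi)\le\varepsilon$. Next let $f=w^\top\psi$ with $\|f\|=1$, so that $\|w\|_2\le\lambda^{-1/2}$. Apply the definition to $w_1=\pm Ww/\|w\|_2$ and subtract. This gives
$$\frac{2\gamma W}{\|w\|_2}\operatorname{dist}(Pf,V_\psi)\le2\varepsilon.\qquad∎$$

*Proof of Proposition 3.4.* In case 1, $P^*=P$. In case 2, the range of $P$ lies in $V_\phi$ and the range of $P^*$ lies in $V_\mu$.

In case 3, the space $V$ of functions of $(y,a)$ contains $r$ and is invariant under $P$. Conditionally on $(y,a,y',a')$, the variable $\xi'$ has the stationary law. So the conditional law of $x'$ is that of $\nu$ given $(y',a')$. If $f\perp V$, then $\mathbb E_\nu[f\mid y,a]=0$, and therefore $\mathbb E[g(x)f(x')]=0$ for all $g\in V$. This says that $P^*g\in V$. ∎

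## C Proofs for Representation Learning

Let $\Pi_U$ be the empirical projection onto $U$, so that $M_U=\Pi_UM|_U$. Let $\varepsilon_U$ be the least nonnegative number such that
$$\|Pf-M_Uf\|\le\varepsilon_U\|f\|\quad\text{and}\quad\operatorname{dist}(f,V^\star)\le\varepsilon_U\|f\|\qquad\text{for all }f\in U.$$
By Lemma A.3 and the equivalence of norms on $V$,
$$\varepsilon_U\lesssim\eta+\sup_{f\in U,\ \|f\|_N\le1}\big(\Delta(f)+\|Mf-M_Uf\|_N\big).\tag{2}$$
If $\hat r\in U$, the same lemma gives $\operatorname{err}(U)\lesssim\varepsilon_U+\eta$.

### C.1 Forward mode

*Proof of Theorem 4.2.* The claim is trivial if $\tau>1$, so assume $\tau\le1$. The iteration stops at some $k\le d$, and $\hat r\in U$.

Put $e_j=\eta+\max_{i\le j}\Delta(q_i)$. Then $e_1=\eta$. Lemma A.3 and $\|M\|\lesssim1$ give
$$\Delta(v_j)\le\Delta(Mq_j)+\sum_{i\le j}|\langle q_i,Mq_j\rangle_N|\,\Delta(q_i)\lesssim e_j .$$
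The iteration continues only if $\|v_j\|_N>\tau$. Hence $e_{j+1}\le K^{c_1}e_j/\tau$ for an absolute constant $c_1$, which is the constant in the theorem. By the choice of $\tau$,
$$e_k\le\eta\cdot\eta^{-(d-1)/d}=\eta^{1/d}.$$
For a unit vector $f\in U$, this gives $\Delta(f)\le\sqrt d\,\eta^{1/d}$. Also $\|Mf-M_Uf\|_N\le\tau$, because $Mq_j\in U$ for $j<k$. By (2), $\varepsilon_U\lesssim\eta^{1/d}$. ∎

### C.2 Two-sided mode

Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $D$, with eigenvalues $\sigma_i\ge\eta$. Put $M_{ij}=\langle u_i,Mu_j\rangle_N$.

**Lemma C.1 (Disagreement nearly commutes with the dynamics).** For all $i$ and $j$,
$$|\sigma_i-\sigma_j|\,|M_{ij}|\lesssim\eta.$$
In particular, $\|DM-MD\|\lesssim\eta$.

*Proof.* Fix a survivor $\phi$ and write $Af=f-\Pi_\phi f$. For $f\in V$, the function $Af$ lies in $V+V_\phi$ and is empirically orthogonal to $V_\phi$. Take unit vectors $f,g\in V$. We evaluate $[Ag,Af]_N$ in two ways.

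Apply the forward tests of $\phi_0$ and $\phi$, both with test function $Ag$. Up to an error $\lesssim\eta(\|Ag\|_N+\eta)$,
$$[Ag,Af]_N=[Ag,f]_N-[Ag,\Pi_\phi f]_N\approx\langle Ag,Mf\rangle_N-\langle Ag,M_\phi\Pi_\phi f\rangle_N.$$
The last term vanishes by orthogonality. The first equals $\langle Ag,AMf\rangle_N=\langle g,B_\phi Mf\rangle_N$.

Now apply the two backward tests with test function $Af$. Up to an error $\lesssim\eta(\|Af\|_N+\eta)$,
$$[Ag,Af]_N=[g,Af]_N-[\Pi_\phi g,Af]_N\approx\langle M^\dagger g,Af\rangle_N-\langle M_\phi^\dagger\Pi_\phi g,Af\rangle_N.$$
Again the last term vanishes. The first equals $\langle AM^\dagger g,Af\rangle_N=\langle g,MB_\phi f\rangle_N$.

Subtracting the two evaluations gives
$$|\langle g,(B_\phi M-MB_\phi)f\rangle_N|\lesssim\eta\,(\|Ag\|_N+\|Af\|_N+\eta).$$
Set $g=u_i$ and $f=u_j$, and average over $\phi\sim p$. By Jensen's inequality, the average of $\|Au_i\|_N$ is at most $\sigma_i$. Since also $\eta\le\sigma_i$,
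$$|\sigma_i^2-\sigma_j^2|\,|M_{ij}|\lesssim\eta(\sigma_i+\sigma_j).$$
Divide by $\sigma_i+\sigma_j$. The second claim follows because $DM-MD$ has entries $(\sigma_i-\sigma_j)M_{ij}$. ∎

**Lemma C.2 (The design controls every survivor).** For all $f\in V$, we have $\Delta(f)\le\sqrt d\,\|Df\|_N$. Moreover, $D\hat r=\eta\hat r$.

*Proof.* First-order optimality of $p$ gives, for every survivor $\phi$,
$$\operatorname{tr}(B^{-1}B_\phi)\le\sum_{\phi'}p_{\phi'}\operatorname{tr}(B^{-1}B_{\phi'})\le d.$$
Thus $B_\phi\preceq dB$, and we may take $\phi=\phi^\star$ by Lemma A.2. Every survivor fits the observed rewards, so $B_\phi\hat r=0$ for all of them. Hence $B\hat r=\eta^2\hat r$. ∎

*Proof of Theorem 4.3.* Let $\tau\ge\eta$. By Lemma C.2, $\hat r\in U$, and $\Delta(f)\le2\sqrt d\,\tau$ for unit vectors $f\in U$.

The next step is the spectral-gap argument of Davis and Kahan (1970). If $u_j\in U$ and $u_i\notin U$, then $\sigma_i-\sigma_j\ge\tau/(d+1)$. Lemma C.1 gives $|M_{ij}|\lesssim\eta/\tau$, so
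$$\|Mf-M_Uf\|_N\lesssim(\eta/\tau)\|f\|_N\qquad\text{for all }f\in U.\tag{3}$$
Substituting into (2),
$$\varepsilon_U\lesssim\tau+\eta/\tau.\tag{4}$$
Take $\tau=\sqrt\eta$. ∎

### C.3 Policy evaluation

Since $P$ is a Markov kernel and $\Sigma(\phi^\star)\succeq\beta I$,
$$\|P^kg\|\le\|g\|_\infty\le\beta^{-1/2}\|g\|\qquad\text{for all }g\in V^\star,\ k\ge0.\tag{5}$$
Let $\Pi^\star$ be the orthogonal projection of $L_2(\nu)$ onto $V^\star$.

**Lemma C.3 (Stability).** If $\varepsilon_U\le(1-\gamma)\sqrt{\beta/L}\,/8$, then for all $f\in U$ and $k\ge0$,
$$\|(\gamma M_U)^kf\|\le2\beta^{-1/2}\Big(\frac{1+\gamma}2\Big)^k\|f\|.$$

*Proof.* Put $f_k=M_U^kf$ and $g_k=\Pi^\star f_k$. Then $\|f_k\|\le2\|g_k\|$. The difference $g_{k+1}-Pg_k=\Pi^\star(f_{k+1}-Pg_k)$ lies in $V^\star$ and has norm at most
$$\|f_{k+1}-Pf_k\|+\|P(f_k-g_k)\|\le2\sqrt L\,\varepsilon_U\|f_k\|.$$
Unrolling this recursion and using (5),
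$$\|f_k\|\le2\beta^{-1/2}\|f\|+\frac{1-\gamma}2\sum_{j<k}\|f_j\|.$$
By induction, $\|f_k\|\le2\beta^{-1/2}(1+\frac{1-\gamma}2)^k\|f\|$. To finish, note that $\gamma(1+\frac{1-\gamma}2)\le\frac{1+\gamma}2$. ∎

*Proof of Corollary 4.4.* The proofs above give $\varepsilon_U\lesssim\varepsilon$, so Lemma C.3 applies when $c_2$ is large. Put $\lambda=(3+\gamma)/4$ and define a Hilbert norm on $U$ by
$$|f|^2=\sum_{k\ge0}\lambda^{-2k}\|(\gamma M_U)^kf\|_N^2.$$
Then
$$\|f\|_N\le|f|\lesssim(1-\gamma)^{-1/2}\|f\|_N\qquad\text{and}\qquad|\gamma M_Uf|\le\lambda|f|.$$

Let $b$ be an orthonormal basis for $|\cdot|$, and put $\psi=b/s$ with $s=\sqrt{2/\beta}$. For every $w$,
$$\|w^\top\psi\|_\infty\le s\|w^\top\psi\|_N\le s\,|w^\top\psi|=\|w\|_2\lesssim(1-\gamma)^{-1/2}\|w^\top\psi\|.$$
This proves part 1.

For part 2, take $W=s|\hat r|/(1-\lambda)\lesssim(1-\gamma)^{-3/2}$. Given $\|w_1\|_2\le W$, define $w_2$ by $w_2^\top\psi=\hat r+\gamma M_U(w_1^\top\psi)$. Then $\|w_2\|_2\le s|\hat r|+\lambda W=W$. The approximation error is at most $\|\hat r-r\|+\varepsilon_UW$. ∎

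*Proof of Theorem 4.5.* Write $H=1/(1-\gamma)$. By (4) and $\eta\le\tau^2$, we have $\varepsilon_U\lesssim\tau$, with a hidden constant independent of $c_2$. Lemma C.3 therefore applies when $c_2$ is large. LSPE converges geometrically to $\widehat Q=(I-\gamma M_U)^{-1}\hat r$, and
$$\|(I-\gamma M_U)^{-1}\|\lesssim H,\qquad\|\widehat Q\|_N\lesssim H.$$

The operator $D$ preserves $U$ and commutes with $\Pi_U$. Hence
$$(I-\gamma M_U)D\widehat Q=D\hat r+\gamma\,\Pi_U(DM-MD)\widehat Q .$$
By Lemmas C.1 and C.2, the right side has norm $\lesssim\eta H$. So $\Delta(\widehat Q)\le\sqrt d\,\|D\widehat Q\|_N\lesssim\eta H^2$.

Lemma A.3, the bound (3) and $1/\tau\lesssim H$ now give
$$\operatorname{dist}(\widehat Q,V^\star)+\|\widehat Q-r-\gamma P\widehat Q\|\lesssim\eta H^2.$$
Put $g=\Pi^\star\widehat Q$ and $e=g-r-\gamma Pg$. Then $e\in V^\star$ and $\|e\|\lesssim\eta H^2$. Since $g-Q^{\pi_e}=\sum_k\gamma^kP^ke$, the bound (5) gives $\|g-Q^{\pi_e}\|\lesssim\eta H^3$. This proves the first claim. The second follows from Cauchy–Schwarz. ∎

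## D Proofs for the Lower Bounds

### D.1 Proof of Theorem 5.1

Set
$$b=\frac1{4d},\qquad t=\frac{N^{-1/(2d)}}{4d^3},\qquad\varepsilon=\frac{t}{144\,d^4},$$
and choose an integer $m\ge100(N^2+k)/\varepsilon^2$.

**The construction.** A state consists of an index $i\in[m]$ and $2d$ signs. We regard the signs as functions of the state and name them
$$f_0,\dots,f_{d-1},\quad h_1,\dots,h_{d-1},\quad u.$$
Let $\nu$ be uniform and let $r=f_0$. An instance is specified by $\sigma\in\{\pm1\}$ and $\zeta\in\{\pm1\}^m$. Put $z=\zeta_iu$. The functions $1$, $f_j$, $h_j$ and $z$ are orthonormal.

Write $g\otimes g'$ for the operator $f\mapsto\langle g',f\rangle g$. Define
$$S_f=\sum_{j=0}^{d-2}f_{j+1}\otimes f_j,\qquad S_h=\sum_{j=1}^{d-2}h_{j+1}\otimes h_j,\qquad w_\sigma=h_{d-1}-\sigma tf_{d-1},$$
and
$$R_0=S_h+tS_f,\qquad R=R_0+\sigma t^d\,h_1\otimes f_0+z\otimes w_\sigma,\qquad P=1\otimes1+bR.$$
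We have $\|R_0\|\le1$, $\|R\|\le4$ and $R1=R^*1=0$.

The kernel of $R$ with respect to $\nu$ is a sum of $2d$ terms, each bounded by one. The kernel of $P$ thus takes values in $[1/2,3/2]$. So $P$ is a Markov kernel with stationary law $\nu$, and $L=1$.

Let $f_0^\sigma=f_0$ and $f_j^\sigma=f_j+\sigma t^{d-j}h_j$ for $j\ge1$. Direct substitution gives
$$Pf_j^\sigma=bt\,f_{j+1}^\sigma\quad(j\le d-2),\qquad Pf_{d-1}^\sigma=0.$$
Take $\Phi=\{\phi^+,\phi^-\}$ with $\phi^\sigma=(f_0^\sigma,\dots,f_{d-1}^\sigma)/(2\sqrt d)$. Assumption 4.1 then holds with $\phi^\star=\phi^\sigma$ and $\beta=1/(4d)$.

The next lemma shows that any good output reveals $\sigma$. It uses the fact that a nearly invariant subspace cannot stop partway along a shift, a phenomenon that goes back to Halmos (1968).

**Lemma D.1.** Let $\Pi$ be the orthogonal projection of $L_2(\nu)$ onto a subspace $U$. If $\operatorname{err}(U)\le\varepsilon$ and $\|\Pi z\|\le\varepsilon$, then $\|\Pi w_\sigma\|<\|\Pi w_{-\sigma}\|$.

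*Proof.* Write $\Pi^\perp=I-\Pi$, so that $\|\Pi^\perp P\Pi\|\le\varepsilon$.

*Step 1: remove the constant function.* Put $p=\Pi1$, $q=\Pi^\perp1$ and $\alpha=\|p\|\|q\|$. Since $\|p\|^2+\|q\|^2=1$, both $p$ and $q$ have standard deviation $\alpha$. The operators $R$ and $R^*$ annihilate constants, and $\|bR\|\le1/2$. Therefore
$$\varepsilon\alpha\ge\langle q,Pp\rangle=\alpha^2+b\langle q,Rp\rangle\ge\alpha^2/2.$$
Thus $\|\Pi^\perp(1\otimes1)\Pi\|=\alpha\le2\varepsilon$, and
$$\|\Pi^\perp R\Pi\|\le3\varepsilon/b=:\varepsilon_1.$$

*Step 2: use the hidden function.* Since $R^*z=w_\sigma$,
$$\|\Pi w_\sigma\|\le\|\Pi R^*\Pi^\perp z\|+\|R\|\|\Pi z\|\le\varepsilon_1+4\varepsilon\le2\varepsilon_1.$$
It follows that
$$\|\Pi^\perp R_0\Pi\|\le3\varepsilon_1+t^d=:\varepsilon_2.$$
Our parameters satisfy $\varepsilon_2\le36d\varepsilon+t^2\le t/(2d^3)$.

Suppose, for a contradiction, that also $\|\Pi w_{-\sigma}\|\le2\varepsilon_1$. Taking the sum and the difference of $w_+$ and $w_-$ gives
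$$\|\Pi h_{d-1}\|\le\varepsilon_2,\qquad\|\Pi f_{d-1}\|\le\varepsilon_2/t.$$

*Step 3: move back along the chain.* For any operator $T$ with $\|T\|\le1$ and any unit vector $v$,
$$\|\Pi T^*v\|\le\|\Pi^\perp T\Pi\|+\|\Pi v\|.\tag{6}$$
Apply (6) with $T=R_0$, which satisfies $R_0^*h_{j+1}=h_j$. This gives $\|\Pi h_j\|\le d\varepsilon_2$ for all $j$. Hence $\|S_h\Pi\|\le d(d-2)\varepsilon_2$, and
$$\|\Pi^\perp S_f\Pi\|\le d^2\varepsilon_2/t.$$
Now apply (6) with $T=S_f$, which satisfies $S_f^*f_{j+1}=f_j$. This gives
$$\|\Pi f_0\|\le d^3\varepsilon_2/t\le1/2.$$
But $f_0=r$ and $\operatorname{dist}(r,U)\le\varepsilon$, so $\|\Pi f_0\|\ge1-\varepsilon>1/2$. This contradiction shows that $\|\Pi w_{-\sigma}\|>2\varepsilon_1\ge\|\Pi w_\sigma\|$. ∎

Now draw $\sigma$ and $\zeta$ uniformly at random. The transition density does not depend on the index of the next state. So in both data models, the indices of the $N$ input states are independent and uniform.

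**The hidden function cannot be learned.** Write $z=\sum_i\zeta_iz_i$, where $z_i$ is $u$ times the indicator of index $i$. These functions are orthogonal, and $\|z_i\|^2=1/m$.

Condition on the data, on the algorithm's randomness, on $\sigma$, and on the signs $\zeta_i$ at the input indices. The other signs remain independent and uniform. The conditioned part of $z$ has squared norm at most $N/m$. By Bessel's inequality, $\sum_i\|\Pi z_i\|^2\le k/m$. Therefore
$$\mathbb E\|\Pi z\|^2\le(N+k)/m.$$
By Markov's inequality, $\|\Pi z\|>\varepsilon$ has probability at most $0.01$.

**The sign cannot be learned.** The input indices are distinct with probability at least $1-N^2/m\ge0.99$. Condition on any distinct indices. Each transition then uses a fresh sign $\zeta_i$, so averaging over $\zeta$ removes the term $z\otimes w_\sigma$.

The two remaining transition densities are at least $1/2$ and differ by at most $2bt^d$. Each transition thus contributes at most $8b^2t^{2d}$ to the KL divergence between the two values of $\sigma$. The total is below $10^{-6}$. By Pinsker's inequality, the two laws of the data are within $0.02$ in total variation. No test identifies $\sigma$ with probability above $0.51$.

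Consider the test that outputs the sign $s$ minimizing $\|\Pi w_s\|$. Lemma D.1 shows that
$$\Pr[\operatorname{err}(U)\le\varepsilon]\le0.51+0.01<2/3.$$
Some instance therefore has $\operatorname{err}(U)>\varepsilon$ with probability at least $1/3$. Since $\varepsilon=N^{-1/(2d)}/(576d^7)$, this proves the first statement.

**The two-sided case.** For $d=2$, the same construction satisfies
$$P^*f_0=0,\qquad P^*f_1^\sigma=bt(1+t^2)f_0.$$
So $V^\star$ is two-sided complete, and the lower bound is $cN^{-1/4}$.

For larger $d$, keep this two-dimensional instance. Append $d-2$ further signs to the state and to both feature maps, and normalize the features by $2\sqrt d$. Redraw the new signs independently at every step, so that $P$ and $P^*$ both annihilate them. The span remains two-sided complete, and the argument is unchanged. ∎

### D.2 Proof of Proposition 5.2

**The construction.** Let $m$ be a large multiple of three. The states form layers $0,\dots,d-1$, followed by one absorbing state.

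- Layer $0$ is the initial state.
- Layer $1$ is $[m]$.
- Each layer $j\ge2$ has three states, with symbols $+$, $-$ and $?$.

An instance is a sign $\sigma$ and a set $I\subset[m]$ of size $m/3$. The initial state moves to a uniform element of $I$. An element of $I$ moves to symbol $\sigma$. Any other element of $[m]$ moves to $-\sigma$ or to $?$, each with probability $1/2$. The symbol is then preserved until absorption.

Define $v=\sigma/3$ on layers $0$ and $1$, $v=\pm1/3$ on symbols $\pm$, and $v=\sigma$ on symbol $?$. Let $f_j$ be $v$ times the indicator of layer $j$. Put $r=f_{d-1}$ and $\phi^\sigma=(f_0,\dots,f_{d-1})$.

Since $\frac12(-\sigma/3)+\frac12\sigma=\sigma/3$, we have $Pf_j=f_{j-1}$ for $j\ge1$. Also $Pf_0=0$. So $\phi^\sigma$ has a complete span, and it does not depend on $I$.

Let $\nu$ give mass $1/(d+1)$ to each layer and to the absorbing state. It is uniform within layer $1$. In layer $j\ge2$, symbol $?$ has share $2^{-j}$, and the other two symbols split the rest equally.

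The matrix $\Sigma(\phi^\sigma)$ is diagonal, with entries at least $1/(9(d+1))$. The density of the next-state law with respect to $\nu$ is at most $3$ on layer $1$ and at most $2$ elsewhere. Trajectories from the initial state never visit $?$, so their occupancy is at most $3(d+1)\nu$.

**Indistinguishability.** The policy value is $\gamma^{d-1}\sigma/3$. Its absolute value is at least $1/(3e)>1/9$, so an estimate with error at most $1/9$ determines $\sigma$.

Draw $I$ uniformly. A uniform state of layer $1$ moves to each of the three symbols with probability $1/3$, for either sign. Hence, once the labels in $[m]$ are erased, the law of the data depends on $\sigma$ only through the reward at symbol $?$ in the last layer. That reward is observed with probability at most
$$N\,2^{-(d-1)}/(d+1)\le1/16.$$

The labels in $[m]$ that occur in the data are distinct, except with probability at most $3N^2/m$. When they are distinct, symmetry makes them a uniformly random tuple of distinct labels, whatever the rest of the data. For $m$ large, the two laws of the data are therefore within $1/8$ in total variation. No test identifies $\sigma$ with probability above $9/16<2/3$. ∎
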